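# On the Power of Depth in Multiplicative and Sigmoidal Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A product unit multiplies powers of its inputs, whereas a sigmoidal unit works with their weighted sum. We determine what this difference is worth in networks of fixed depth that compute with high precision: one layer of product units has the power of two layers of sigmoidal units.

The main result is an exponential depth hierarchy. For every $L\ge2$ we give an explicit polynomial $q$ on $[0,1]^N$ that networks of polynomial size approximate arbitrarily well, using either $L$ sigmoidal layers or $\lceil L/2\rceil$ product layers. Every network of smaller depth, where product layers count twice, needs $2^{N^{\Omega(1)}}$ nodes to tell points just above the graph of $q$ from points just below it noticeably better than by guessing. This holds for points at distance $2^{-N}$ from the graph if weights and signals stay within a doubly exponential range. At doubly exponentially small distance it holds for arbitrary real weights. The networks may mix product, sigmoidal, threshold, and rectified linear units.

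Lower bounds for approximation follow, for $q$ as well as for matrix powers. We also show that, for signals of moderate size, a product layer and two sigmoidal layers simulate each other with polynomial overhead.

## 1 Introduction

Most model neurons add their weighted inputs and pass the sum through an activation function. Higher-order units and the product units of Durbin and Rumelhart (1989) let the inputs interact by multiplication. Both kinds of network can approximate every continuous function, so a comparison has to be made in terms of size and depth.

Schmitt (2000) made such a comparison by means of the Vapnik-Chervonenkis (VC) dimension. He showed that the upper bound of Karpinski and Macintyre (1997) for sigmoidal networks remains valid when product units are admitted. He also discussed whether networks of summing units of reasonable size could take over the work of multiplicative units, and observed that the known substitutes made of threshold units grow with the required precision. Finally, he pointed out that the available upper bounds do not distinguish networks of fixed depth from arbitrary ones.

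This last point obstructs the usual method for separating depths. That method shows that a shallow network cannot oscillate as often as a deep one. For sigmoidal and product units with arbitrary weights, the known bounds on oscillation are exponential in the network size already at small fixed depth. High precision alone is no obstacle for these networks either, since a fixed number of sigmoidal units in one layer can approximate a given polynomial arbitrarily well.

In this article we show that every additional layer can nevertheless save exponentially many nodes, and we locate multiplication in the resulting hierarchy. We give sigmoidal units the cost 1 and multiplicative units the cost 2, and measure depth by the total cost along a path. For each $L\ge2$ we construct a classification problem that is solved without error by polynomial-size networks with $L$ sigmoidal layers, and also by those with $\lceil L/2\rceil$ product layers. Networks of depth $L-1$ and size $2^{N^c}$ err with probability almost $1/2$, whatever their weights are. Here $N$ is the dimension and $c>0$ depends only on $L$. In particular, $k$ product layers can be exponentially more economical than $2k-1$ sigmoidal layers, and $2k+1$ sigmoidal layers can be exponentially more economical than $k$ product layers.

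The proof shows that at every regular point of a decision boundary of a shallow network, some derivative differs from the corresponding derivative of the target. A count of oscillations serves only to convert this into a statement about distances. It therefore affects the precision at which the lower bound sets in, but not the bound on the size.

The results concern real inputs and high precision. They give no lower bounds for Boolean inputs, and they leave the VC dimension of fixed-depth networks undetermined.

Section 2 fixes the terminology and reviews earlier work. Section 3 defines the separating polynomials. The simulations are given in Section 4 and the lower bounds in Section 5. Section 6 collects the results in a table and lists some open questions.

## 2 Networks with Summing and Multiplicative Units

### 2.1 Units, Size, and Depth

We consider feedforward networks with real inputs and one output node. Connections may skip layers. A *summing unit* applies an activation function to a weighted sum $w_1z_1+\dots+w_pz_p-\theta$. It is *linear*, *sigmoidal*, *rectified*, or a *threshold unit* if this function is the identity, $\sigma(u)=1/(1+e^{-u})$, $\max\{0,u\}$, or the indicator of $u\ge0$, respectively.

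There are two kinds of *multiplicative unit*. A *product unit* computes $z_1^{w_1}\cdots z_p^{w_p}$ with nonzero real exponents. A *monomial* has positive integer exponents, whose sum is its *order*. If some input is 0, the output is 0. Schmitt (2000) excludes negative inputs with non-integral exponents. We let such an input contribute $|z_i|^{w_i}$, which only enlarges the class of networks. For nonzero inputs we thus have

$$z_1^{w_1}\cdots z_p^{w_p}=\pm\exp\bigl(w_1\ln|z_1|+\dots+w_p\ln|z_p|\bigr),\tag{1}$$

where the sign depends only on the signs of the inputs.

A network is *real-valued* if its output node is linear, and a *classifier* if its output node is a threshold unit. Its *size* is the number of nodes, including the input nodes.

**Definition.** *Linear units have cost 0, all other summing units have cost 1, and multiplicative units have cost 2. The* depth *of a network is the largest total cost of the hidden nodes on a path.*

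A *sigmoidal network with $k$ layers* has only sigmoidal and linear hidden nodes, with at most $k$ sigmoidal ones on each path. A *product unit network with $k$ layers* is defined in the same way. It has depth at most $2k$.

Identity (1) suggests a common form for all these networks. A *circuit of type $(\ell,s)$* has at most $s$ gates, with at most $\ell$ on each path. Each gate applies a real analytic function of one variable to an affine combination of inputs and earlier gates. The output is an affine combination of inputs and gates. It is an analytic function on the open set where all gates are defined. The *level* of a gate is the largest number of gates on a path ending in it.

### 2.2 Bounded Weights and Signals

One of our two lower bounds restricts the range of the numbers that occur in a computation.

**Definition.** *A network is* $B$-bounded *at an input if the following conditions hold.*

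1. *All weights, thresholds, exponents, and node outputs have absolute value at most $2^B$.*
2. *All inputs of product units and all weighted sums of threshold units have absolute value at least $2^{-B}$.*
3. *All monomials have order at most $B$.*

The numbers may have infinite precision. In the lower bound, $B$ itself will be exponentially large. We write $\log$ for the logarithm to base 2.

### 2.3 Known Results and Sources of the Methods

Lower bounds obtained from the VC dimension allow arbitrary weights but are only polynomial. Koiran (1996) introduced this method for sigmoidal networks, and Li et al. (2026) give recent results for Boolean inputs.

Exponential bounds are known for one hidden layer. Eldan and Shamir (2016) separate one hidden layer from two, for general activation functions and arbitrary weights. Rolnick and Tegmark (2018) show that one layer of smooth units needs exponential size to approximate a product of many inputs arbitrarily well.

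For deeper networks, Telgarsky (2016) treats semi-algebraic units, and Yarotsky (2017) treats rectified units at high precision. Safran (2026) establishes an exponential hierarchy for rectified units. Ren et al. (2026) separate constant from logarithmic depth in a learning setting. We know of no published exponential separation of all adjacent depths, on a bounded domain, for sigmoidal or product units with unrestricted weights. At constant accuracy, separations of larger depths for well-behaved targets meet open problems of Boolean circuit complexity (Vardi et al., 2021).

Our algebraic argument descends from Limaye et al. (2021), who proved superpolynomial lower bounds and a depth hierarchy for arithmetic circuits of constant depth. From them we take the principle that a product of many slightly unbalanced factors has small relative rank. Bhargav et al. (2022) refined the choice of the imbalances. Exponential bounds have since been obtained for homogeneous circuits of depth five (OpenAI, 2026). To our knowledge, the idea of measuring imbalance by commuting operators on a graded space comes from that work. We prove the version we need in full and claim no priority for its purely algebraic consequences.

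The exchange of one product layer for two layers of powers follows Saxena (2008) and Gupta et al. (2016). That implicit functions cost little depth was used by Bhattacharjee et al. (2025). The passage from derivatives to measure is a sublevel set estimate in the tradition of van der Corput (see Carbery et al., 1999).

## 3 The Separating Polynomials

Fix $L\ge2$ and put

$$c=\frac1{2L\cdot4^L},\qquad m=\lceil N^c\rceil .$$

We assume throughout that $N$ is sufficiently large. Constants in asymptotic notation depend only on the depth. Starting from $d_{-1}=d_0=1$ and $a_1=1$, define

$$d_t=a_td_{t-1}+d_{t-2},\qquad a_{t+1}=m^2d_t^3\qquad(1\le t\le L),$$

and let

$$a=a_{L+1},\qquad D=a\,d_L,\qquad n=D^3 .$$

We use variables of two kinds. Let $Q_0$ be a single variable of the first kind and $Q_{-1}$ a single variable of the second kind. For $1\le t\le L$ let

$$Q_t=\sum_{i=1}^n\bigl(Q_{t-1}^{(i)}\bigr)^{a_t}\,Q_{t-2}^{(i)},\tag{2}$$

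where the $2n$ copies of $Q_{t-1}$ and $Q_{t-2}$ have pairwise disjoint sets of variables. For instance,

$$Q_1=\sum_jx_jx'_j,\qquad Q_2=\sum_ix_i\Bigl(\sum_jx_{ij}x'_{ij}\Bigr)^{a_2}.$$

The polynomial $Q_t$ is homogeneous of degree $d_t$, has nonnegative integer coefficients, and has at most $(2n)^t$ variables. By induction, $Q_t(1,\dots,1)\le n^{d_t-1}$.

From $d_1=2$ and $d_{t+1}\le2m^2d_t^4$ we get $D=O(m^{2(4^L-1)/3})$. Hence $Q_L$ has $O(N^{1-4^{-L}})$ variables, and

$$m^2\le D=m^{O(1)},\qquad D^3\le N.\tag{3}$$

Adding unused variables, we regard

$$q=\frac{Q_L}{Q_L(1,\dots,1)}$$

as a function from $[0,1]^N$ to $[0,1]$.

**Definition.** *A classifier with $N+1$ inputs* resolves *the point $x\in[0,1]^N$ at distance $\varepsilon$ if it outputs 0 on $(x,q(x)-\varepsilon)$ and 1 on $(x,q(x)+\varepsilon)$.*

In the associated classification problem, $x$ is drawn uniformly and a fair coin selects one of these two labeled examples. A classifier that resolves a fraction $\rho$ of the cube has error probability at least $(1-\rho)/2$.

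## 4 Upper Bounds

### 4.1 Exchanging Product Layers and Sigmoidal Layers

The first result justifies the costs that we have assigned to the units.

**Theorem 1.** *Fix $\ell\ge1$. Let $\mathcal N$ be a real-valued network of linear, sigmoidal, and product units with depth at most $\ell$, size at most $R$, and parameters of absolute value at most $2^R$. Let $X$ be the set of inputs in the unit cube at which*

- *the weighted sums of the sigmoidal units lie in $[-R,R]$, and*
- *the product units have inputs in $[1/R,R]$ and outputs in $[2^{-R},2^R]$.*

*Then $\mathcal N$ is approximated on $X$ within $2^{-R}$ by a sigmoidal network with $\ell$ layers, and by a product unit network with $\lceil\ell/2\rceil$ layers. Both have size $R^{O(1)}$ and are $R^{O(1)}$-bounded on the cube.*

We first treat circuits whose gates are polynomials. For these the size need not grow with the accuracy.

**Lemma 2.** *Consider a circuit of type $(\ell,R)$ with at most $R$ inputs whose gates are polynomials of degree at most $R$. Suppose all its coefficients have absolute value at most $2^R$. For every $b\ge1$ it is approximated on the unit cube within $2^{-b}$ by a sigmoidal network with $\ell$ layers, and by a product unit network with $\lceil\ell/2\rceil$ layers. Both have size $R^{O(1)}$, independently of $b$, and are $(R+b)^{O(1)}$-bounded on the cube.*

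*Proof.* Since $\ell$ is fixed, all intermediate values are bounded by $2^{R^{O(1)}}$. Choose $U=2^{R^{O(1)}}$ exceeding these bounds by at least 1, and let $0<h\le1/(2RU)$. For a polynomial $g(u)=\sum_{k\le R}g_ku^k$ with $|g_k|\le2^{R^{O(1)}}$ we use two approximations on $[-U,U]$:

$$g(u)\approx g\Bigl(\frac{e^{hu}-1}{h}\Bigr)=\sum_{j=0}^Rc_je^{jhu},\tag{4}$$

$$g(u)\approx g_0+\sum_{j=1}^Rw_j\ln(1+jhu).\tag{5}$$

In (5) the $w_j$ solve the Vandermonde system

$$\sum_jw_jj^k=(-1)^{k+1}k\,g_kh^{-k}\qquad(1\le k\le R),$$

so that the Taylor series agree up to degree $R$. In both cases the coefficients are at most $2^{R^{O(1)}}h^{-R}$ in absolute value, and the error is at most $2^{R^{O(1)}}h$.

The original polynomials have Lipschitz constants $2^{R^{O(1)}}$ on $[-U,U]$, so errors grow by at most such a factor per level. A choice $h=2^{-b-R^{O(1)}}$ therefore keeps all arguments in $[-U,U]$ and the final error below $2^{-b-1}$.

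For the sigmoidal network, apply (4) to every gate and replace $e^v$ by $e^T\sigma(v-T)$. For $|v|\le1$ the difference is at most $e^{2-T}$, and $T=(R+b)^{O(1)}$ suffices.

For the product unit network, insert identity gates so that the number of levels is even and gates on odd levels feed only into the next level. The argument of a gate on an even level is then a sum of univariate polynomials in affine forms $u_k$ of inputs and lower even levels. Apply (5) to these polynomials and (4) to the gate itself. The gate becomes a linear combination of expressions

$$\prod_{k,j}(1+jhu_k)^{w'_{k,j}} .$$

Each is a product unit fed by linear units. Its inputs lie in $[1/2,3/2]$ and its output in $[1/e,e]$. Two levels have thus become one layer. □

*Proof of Theorem 1.* Use (1) and absorb the linear nodes. This gives a circuit of type $(\ell,2R)$ with coefficients at most $2^{R^{O(1)}}$ and gates $\sigma$, $\exp$, and $\ln$. Consider the first two functions on $[-R-1,R+1]$ and the third on $[1/(2R),2R]$.

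Each is analytic and bounded by $2^{O(R)}$ within complex distance $1/(4R)$ of its interval. Truncating the Chebyshev expansion gives error $\tau$ with degree, and logarithm of the coefficients, at most $(R+\log(1/\tau))^{O(1)}$. Errors grow by a factor $2^{R^{O(1)}}$ per level. Hence some $\tau=2^{-R^{O(1)}}$ yields a circuit of polynomials within $2^{-R-1}$ of $\mathcal N$ on $X$. Now apply Lemma 2. □

### 4.2 Networks for the Separating Polynomials

**Corollary 3.** *For every $0<\varepsilon<1$, the function $q$ is approximated on $[0,1]^N$ within $\varepsilon/2$ by a sigmoidal network with $L$ layers, and by a product unit network with $\lceil L/2\rceil$ layers. Both have size $N^{O(1)}$, independently of $\varepsilon$, and are $(N+\log(1/\varepsilon))^{O(1)}$-bounded on the cube. There are classifiers of the same kinds and sizes that resolve every $x$ at distance $\varepsilon$, with the same bound at the two points concerned.*

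*Proof.* By interpolation, $u^kv$ is a linear combination of the powers $(u+jv)^{k+1}$, $0\le j\le k+1$, with coefficients at most $2^{(k+1)^{O(1)}}$. So (2) gives a circuit of polynomials for $q$ with $L$ levels, to which Lemma 2 applies with $R=N^{O(1)}$. If $f$ is the approximating network, the classifier on input $(x,y)$ tests whether $y-f(x)\ge0$. □

## 5 Lower Bounds

We now show that the loss of one unit of depth cannot be compensated by $2^{N^c}$ nodes.

**Theorem 4.** *Let $\mathcal N$ be a classifier of depth at most $L-1$ and size at most $s$, where $s\le2^{N^c}$. Let $x$ be uniformly distributed on $[0,1]^N$.*

*(a) If $\varepsilon\le2^{-N}$, the probability that $\mathcal N$ resolves $x$ at distance $\varepsilon$ and is $2^{N^c}$-bounded at both points $(x,q(x)\pm\varepsilon)$ is at most $2^{-N^c}$.*

*(b) If $\varepsilon\le2^{-Ns^2}$, the probability that $\mathcal N$ resolves $x$ at distance $\varepsilon$ is at most $2^{-N^c}$, for arbitrary real parameters. This remains true if threshold and rectified units are given cost 0.*

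Section 5.1 introduces a weighted rank and shows that it is large for $Q_L^a$. Section 5.2 shows that it is small for the Taylor series of small circuits with $L$ levels. In Section 5.3 we pass from Taylor series to decision boundaries. Section 5.4 supplies the counts of solutions that complete the proof.

### 5.1 A Weighted Rank

The *bidegree* of a monomial is the pair $v=(i,j)$ of its degrees in the two kinds of variables. We write $|v|=i+j$. All monomials of $Q_t$ have the same bidegree $v_t$, where

$$v_{-1}=(0,1),\qquad v_0=(1,0),\qquad v_t=a_tv_{t-1}+v_{t-2}.$$

Thus $|v_t|=d_t$ and $\det(v_{t-1},v_t)=\pm1$. The *imbalance* of a bidegree is the linear function

$$\delta(v)=\det(v,v_L)/d_L .$$

We put $\delta_t=\delta(v_t)$, so that $\delta_L=0$. The next statement is the best approximation property of continued fractions.

**Lemma 5.** *We have $|\delta_t|\le1$ for $-1\le t\le L$. For $1\le t\le L$ we have $a_{t+1}|\delta_t|\le1$, and every bidegree $v$ with $0<|v|<d_t$ satisfies $|\delta(v)|\ge1/(2d_t)$.*

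*Proof.* Start from $\delta_L=0$ and $|\delta_{L-1}|=1/d_L$, and use $\delta_{t-2}=\delta_t-a_t\delta_{t-1}$. Downward induction gives

$$\delta_{t-1}\delta_t\le0,\qquad|\delta_{t-2}|=|\delta_t|+a_t|\delta_{t-1}| .$$

It follows that $d_t|\delta_{t-1}|+d_{t-1}|\delta_t|$ is the same for $t=0,\dots,L$, and hence equals 1. This implies both upper bounds. Since $d_{t-1}\le d_t$ and $|\delta_t|\le|\delta_{t-1}|$, it also gives $|\delta_{t-1}|\ge1/(2d_t)$.

Write $v=\alpha v_{t-1}+\beta v_t$ with integers $\alpha,\beta$. From $0<\alpha d_{t-1}+\beta d_t<d_t$ we get $\alpha\ne0$ and $\alpha\beta\le0$. Therefore

$$|\delta(v)|=|\alpha\delta_{t-1}|+|\beta\delta_t|\ge|\delta_{t-1}|.\qquad\square$$

Let $\mathcal A$ be the real polynomial ring in the variables of $Q_L$ modulo the squares of all variables. It is the direct sum of its parts $\mathcal A_w$ of bidegree $w$. For $F\in\mathcal A_v$ let $r_w(F)$ be the rank of multiplication by $F$ as a map $\mathcal A_w\to\mathcal A_{w+v}$. Define

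$$\mu(F)=\frac{\sum_we^{-\delta(w)}r_w(F)}{\sum_we^{-\delta(w)}\dim\mathcal A_w},\qquad\nu(F)=e^{-\delta(v)/2}\mu(F).$$

Both quantities are unchanged by nonzero scalar factors, and $\nu(1)=1$.

**Lemma 6.** *Let $F\in\mathcal A_v$ and $G\in\mathcal A_{v'}$.*

*(i) If $v=v'$, then $\nu(F+G)\le\nu(F)+\nu(G)$.*

*(ii) $\nu(FG)\le e^{-|\delta(v')|/2}\,\nu(F)$.*

*(iii) If $F$ and $G$ have disjoint sets of variables, then $\mu(FG)=\mu(F)\mu(G)$. The value $\mu(F)$ may be computed in the algebra of any set of variables containing those of $F$.*

*Proof.* Part (i) is the subadditivity of rank.

Multiplying first by $F$ shows $r_w(FG)\le r_w(F)$. Multiplying first by $G$ shows $r_w(FG)\le r_{w+v'}(F)$. Hence $\mu(FG)\le\min\{1,e^{\delta(v')}\}\,\mu(F)$, which is (ii).

For (iii), the algebra of a disjoint union of variable sets is the tensor product of their algebras. The image of $F\otimes G$ is the tensor product of the two images. So both the numerator and the denominator of $\mu$ factor. Taking $G=1$ gives the last assertion. □

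We need two classical results.

* **Strong Lefschetz property** (Stanley, 1980; Watanabe, 1987). Let $h_j$ be the dimension of the degree $j$ part of $\mathbb R[z_1,\dots,z_n]/(z_1^{\ell_1},\dots,z_n^{\ell_n})$. Multiplication by $(z_1+\dots+z_n)^k$ from degree $j$ to degree $j+k$ has rank $\min\{h_j,h_{j+k}\}$.

* **Kolmogorov-Rogozin inequality** (Rogozin, 1961). Suppose that in a sum of independent integer random variables, at least $r$ summands take no value with probability above $3/4$. Then the sum takes each value with probability $O(r^{-1/2})$.

**Lemma 7.** *For $1\le t\le L$ and $1\le k\le a_{t+1}$ we have $\mu(Q_t^k)\ge1/4$.*

*Proof.* A single variable of imbalance $\delta$ has $\mu=1/(1+e^{-\delta})>1/4$. We use induction on $t$. By Lemma 6(iii), each summand $F_i$ in (2) satisfies $\mu(F_i)\ge1/16$.

Multiplication by $F_i$ is a graded nilpotent map on the algebra of its variables. This algebra therefore has a basis of bihomogeneous elements consisting of Jordan strings

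$$b,\ F_ib,\ \dots,\ F_i^{\ell-1}b,\qquad F_i^\ell b=0 .$$

Choose a basis element at random, with probability proportional to $e^{-\delta(w)}$ if its bidegree is $w$. Then $\mu(F_i)$ is the probability that it is not the last of its string. So its string has length at least 2 with probability at least $1/16$.

Make these choices independently for $i=1,\dots,n$ and condition on the strings. With probability $1-o(1)$, at least $n/32$ of their lengths $\ell_i$ are at least 2.

The algebra of the variables of $Q_t$ is the direct sum of the tensor products of such strings. Each summand is a copy of $\mathbb R[z]/(z_1^{\ell_1},\dots,z_n^{\ell_n})$ on which $Q_t$ acts as $z_1+\dots+z_n$. Given the strings, the positions of the chosen elements are independent, with truncated geometric distributions of ratio $e^{-\delta_t}$. Their sum has a distribution $p_j$ proportional to $e^{-\delta_tj}h_j$. By the Lefschetz property, $\mu(Q_t^k)$ is the expectation, over the strings, of

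$$\sum_j\min\{p_j,\,e^{k\delta_t}p_{j+k}\}\ \ge\ e^{-1}\sum_j\min\{p_j,p_{j+k}\}.$$

The inequality uses $k|\delta_t|\le1$.

A convolution of log-concave sequences is unimodal. Hence a shift by one changes $(p_j)$ by $\max_jp_j$ in total variation, and the last sum is at least $1-k\max_jp_j$.

In a string of length at least 2, no position has probability above $1/(1+e^{-1})<3/4$. If there are $n/32$ such strings, then $\max_jp_j=O(n^{-1/2})$. Since $k\le D$ and $n=D^3$, we obtain $\mu(Q_t^k)\ge e^{-1}-o(1)\ge1/4$. □

### 5.2 Taylor Series of Shallow Circuits

For a set $S$ of variables, let $\partial_S$ denote differentiation once with respect to each of them. With a function $f$ analytic near $x$ we associate

$$[f]=\sum_S\partial_Sf(x)\,\xi^S\in\mathcal A,$$

where $\xi^S$ is the product of the variables in $S$. This is the Taylor series at $x$ modulo squares, with the unused variables held fixed. It respects sums, products, and composition with analytic functions of one variable. We write $[f]_v$ for its part of bidegree $v$.

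**Lemma 8.** *If $f$ is computed near $x$ by a circuit of type $(L,4^m)$, then $\nu([f]_v)<1/8$ whenever $|v|=D$.*

*Proof.* Put $d_{L+1}=D$, so that $d_{t+1}\ge a_{t+1}d_t$ for $1\le t\le L$. Let $\beta_t$ be the supremum of $\nu([u]_v)$ over all affine combinations $u$ of inputs and gates of level at most $t$, and all $v$ with $d_{t+1}\le|v|\le D$. Since $d_1=2$, we have $\beta_0=0$.

Consider a gate $\varphi(u)$ of level at most $t$ and a bidegree $v$ in this range. Write

$$[u]=u(x)+G+H,$$

where $G$ contains the parts of degree between 1 and $d_t-1$, and $H$ contains the higher ones. Expanding $\varphi$ at $u(x)$ gives

$$[\varphi(u)]=\varphi(u(x)+G)+HJ$$

for some $J\in\mathcal A$. By Lemma 6(i) and (ii),

$$\nu((HJ)_v)\le\sum_{d_t\le|w|\le D}\nu(H_w)\le(D+1)^2\beta_{t-1}.$$

The part of bidegree $v$ of $\varphi(u(x)+G)$ is a linear combination of products of the components $G_w$. There are at most $d_t^2$ components, each with exponent at most $D$, so there are at most $(D+1)^{d_t^2}$ products. Each product has at least $|v|/d_t\ge a_{t+1}$ factors. By Lemma 5, each factor has imbalance at least $1/(2d_t)$ in absolute value. Lemma 6 now bounds $\nu$ of this part by

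$$(D+1)^{d_t^2}\exp\Bigl(-\frac{a_{t+1}}{4d_t}\Bigr)=\exp\Bigl(d_t^2\bigl(\ln(D+1)-m^2/4\bigr)\Bigr)\le e^{-m^2/2},$$

where we used (3) and $d_t\ge2$.

Summing over the gates gives

$$\beta_t\le4^m\bigl((D+1)^2\beta_{t-1}+e^{-m^2/2}\bigr).$$

Hence $\beta_L\le2^{O(m)}e^{-m^2/2}<1/8$. □

The difference in rank yields a quantitative difference in derivatives, uniformly in the point and in the coefficients of the circuit.

**Proposition 9.** *If $f$ is computed near $x$ by a circuit of type $(L,4^m)$, there is a set $S$ of $D$ variables with*

$$|\partial_S(f-q^a)(x)|\ge N^{-3D}.$$

*Proof.* Let $P=Q_L^a$ and $W=P(1,\dots,1)\le N^D$, so that $q^a=P/W$. The bidegree $v=av_L$ of $P$ has $|v|=D$ and $\delta(v)=0$. Put $F=[Wf]_v$. Lemmas 7 and 8 give $\mu(P)\ge1/4$ and $\mu(F)<1/8$.

Suppose the assertion fails. Since $[P]_v=P$ in $\mathcal A$, the element $F-P$ has at most $N^D$ coefficients, each less than $N^{-2D}$ in absolute value. Take the square-free monomials as an orthonormal basis. Multiplication by a monomial has norm at most 1. So multiplication by $F-P$ has norm less than $N^{-D}$.

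On each $\mathcal A_w$, multiplication by $P$ is an integer matrix of norm at most $N^D$. Let $r$ be its rank. The product of the squares of its nonzero singular values is the sum of the squares of its $r\times r$ minors, and hence at least 1. Therefore at least $r/2$ singular values are at least $N^{-D}$.

These remain nonzero when $P$ is replaced by $F$. Thus $r_w(F)\ge r_w(P)/2$ for all $w$, and $\mu(F)\ge1/8$. This is a contradiction. □

### 5.3 Decision Boundaries

The decision boundary of a classifier is given only implicitly. We show that solving for it and raising the solution to a power costs just one level. From now on the inputs are written $(x,y)\in\mathbb R^N\times\mathbb R$.

**Lemma 10.** *Let $u$ be computed near $(x_0,y_0)$ by a circuit of type $(L-1,3\cdot2^m)$, and let $\partial_yu(x_0,y_0)\ne0$. Let $\psi$ be the analytic function with $\psi(x_0)=y_0$ and $u(x,\psi(x))=u(x_0,y_0)$. Then*

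$$|\partial_S(\psi^a-q^a)(x_0)|\ge N^{-3D}$$

*for some set $S$ of $D$ variables.*

*Proof.* Put

$$V(y)=u(x_0,y)-u(x_0,y_0),\qquad R(x,y)=u(x,y)-u(x_0,y).$$

Then $V$ has a simple zero at $y_0$, and $V+R$ has a simple zero at $\psi(x)$. On a small complex circle around $y_0$ we have $|R|<|V|$ for $x$ near $x_0$. The argument principle and integration by parts give Lagrange's formula

$$\psi(x)^a-y_0^a=-\frac1{2\pi i}\oint ay^{a-1}\ln\Bigl(1+\frac RV\Bigr)dy=\sum_{k\ge1}\frac{(-1)^k}{k}\operatorname*{Res}_{y=y_0}\frac{ay^{a-1}R(x,y)^k}{V(y)^k}.$$

Since $R(x_0,y)=0$, the terms with $k>D$ do not affect derivatives of order at most $D$ at $x_0$. The $k$-th residue is a linear combination, with real coefficients independent of $x$, of the functions $\partial_y^l(R^k)(x,y_0)$ with $l<k$.

Replace these derivatives in $y$ by difference quotients of step $h$. The terms with $k\le D$ then take the form

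$$f_h(x)=\sum_{j=0}^{D-1}g_{h,j}\bigl(R(x,y_0+jh)\bigr)$$

with univariate polynomials $g_{h,j}$. This is a circuit with at most $L$ levels and $D(3\cdot2^m+1)\le4^m$ gates. As $h\to0$, its derivatives of order $D$ at $x_0$ converge to those of $\psi^a$. Proposition 9 applies to each $f_h$. There are only finitely many sets $S$, so its conclusion passes to the limit. □

A network is analytic only after the branches of its units have been selected. We describe this selection as follows.

A *test sequence* for a function $\chi:\mathbb R^{N+1}\to\{0,1\}$ is a sequence of real functions $u_1,\dots,u_r$ whose signs, in $\{-,0,+\}$, determine $\chi$. For a sign vector $\pi$ of length $i-1$, let $C_\pi$ be the *cell* on which $u_1,\dots,u_{i-1}$ have these signs. We require that on each nonempty cell, $u_i$ agrees with a function $u_\pi$ that is computed by a circuit of type $(L-1,3\cdot2^m)$ on an open set $U_\pi\supseteq C_\pi$.

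For real $\lambda$, consider the hypersurface

$$\Sigma_{\pi,\lambda}=\{z\in U_\pi:\ u_\pi(z)=\lambda,\ \partial_yu_\pi(z)\ne0\}.$$

On it, $x_1,\dots,x_N$ are local coordinates. The derivatives in these coordinates are

$$\nabla_j=\partial_j-\frac{\partial_ju_\pi}{\partial_yu_\pi}\,\partial_y ,$$

and $\nabla_S$ denotes their product over $j\in S$. Let

$$g(x,y)=y^a-q(x)^a .$$

By Lemma 10, at every point of $\Sigma_{\pi,\lambda}$ there is a set $S$ of size $D$ with $|\nabla_Sg|\ge N^{-3D}$.

**Definition.** *A test sequence has* solution bound $K\ge1$ *if the following holds for all $j$, all sets $S$ with $|S|<D$, all reals $\lambda,\lambda'$, and every plane $\Pi$ obtained by fixing the coordinates other than $x_j$ and $y$. There are at most $K$ pairs $(\pi,z)$ such that $C_\pi$ meets $\Pi$ and*

$$z\in\Sigma_{\pi,\lambda}\cap\Pi,\qquad\nabla_Sg(z)=\lambda',\qquad\nabla_j\nabla_Sg(z)\ne0.\tag{6}$$

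**Lemma 11.** *Suppose $\chi$ has a test sequence with solution bound $K$, and*

$$\log(1/\varepsilon)\ge D\log K+2D^2\log N.\tag{7}$$

*Then the set of $x\in[0,1]^N$ with $\chi(x,q(x)-\varepsilon)\ne\chi(x,q(x)+\varepsilon)$ has measure at most $2^{-m}$.*

*Proof.* Let $I_x$ be the segment joining these two points. Let $E_\lambda$ be the set of $x\in[0,1]^N$ for which $I_x$ meets $\Sigma_{\pi,\lambda}\cap C_\pi$ for some $\pi$. This set and the projections considered below are countable unions of compact sets, and hence measurable.

Suppose $\chi$ is not constant on $I_x$, and take the first test whose sign is not constant there. Then $I_x$ lies in the corresponding cell $C_\pi$. On $I_x$ the function $u_\pi$ is analytic, is not constant, and has a zero. Its range is thus a nondegenerate interval containing 0, and it has only finitely many critical values. So $x\in E_{1/k}\cup E_{-1/k}$ for all large $k$. By Fatou's lemma, it suffices to show that every $E_\lambda$ has measure at most $2^{-m-1}$.

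Put

$$\Lambda=2^{m+3}N^DK,\qquad\eta_k=N^{-3D}\Lambda^{k-D}\quad(0\le k\le D).$$

By (3) and (7) we have $3D\varepsilon<\eta_0$. Since $q(x)\in[0,1]$, it follows that $|g|\le3a\varepsilon<\eta_0$ on $I_x$. On the other hand, at each point of $\Sigma_{\pi,\lambda}$ some derivative of order $D$ is at least $\eta_D$ in absolute value. Taking its $D$ differentiations one at a time, we find at each point of $I_x\cap\Sigma_{\pi,\lambda}$ a set $S$ of some size $k<D$ and an index $j$ with

$$|\nabla_Sg|<\eta_k,\qquad|\nabla_j\nabla_Sg|\ge\Lambda\eta_k.\tag{8}$$

Fix $S$, $j$, and a plane $\Pi$ as in the definition. For each $\pi$ whose cell meets $\Pi$, let $T_\pi$ be the part of the curve $\Sigma_{\pi,\lambda}\cap\Pi$ where (8) holds. On this curve $x_j$ is a local coordinate. By change of variables, the projections of the sets $T_\pi$ to the $x_j$-axis have total length at most

$$\sum_\pi\int_{T_\pi}|dx_j|\ \le\ \frac1{\Lambda\eta_k}\int_{-\eta_k}^{\eta_k}\sum_\pi\#\{z\in T_\pi:\nabla_Sg(z)=\lambda'\}\,d\lambda'\ \le\ \frac{2K}\Lambda .$$

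Integrate over the remaining coordinates and sum over the at most $2N^D$ pairs $(S,j)$. This bounds the measure of $E_\lambda$ by $4N^DK/\Lambda=2^{-m-1}$. □

### 5.4 Counting Solutions

It remains to bound $K$. A solution of a square system of equations is *nondegenerate* if the Jacobian determinant does not vanish there. We use Bézout's inequality and the following two results.

* **Khovanskiĭ (1991), Chapter I.** Consider $k$ equations in $k$ real unknowns that are polynomials, of degrees $p_1,\dots,p_k$, in the unknowns and in $r$ exponentials of affine forms. The number of nondegenerate solutions is at most
$$2^{r(r-1)/2}\,p_1\cdots p_k\,(1+p_1+\dots+p_k)^r .$$

* **Pollack and Roy (1993).** A family of $r$ polynomials of degree at most $p$ in two real variables has $O((rp)^2)$ sign vectors.

Introduce an unknown $\omega$ for $1/\partial_yu_\pi$. A point satisfying (6) then gives a solution $(x_j,y,\omega)$ of

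$$u_\pi=\lambda,\qquad\omega\,\partial_yu_\pi=1,\qquad\nabla_Sg=\lambda'.\tag{9}$$

It is nondegenerate. Indeed, the second equation can be solved for $\omega$, and the other two then have Jacobian determinant $\pm\,\partial_yu_\pi\cdot\nabla_j\nabla_Sg\ne0$.

*Proof of Theorem 4(b).* As tests we take, in the order of evaluation, the weighted sums of all threshold and rectified units and the outputs of all nodes other than the output node. There are at most $2s$ tests and at most $9^s$ sign vectors $\pi$.

Once the earlier signs are fixed, each threshold unit is constant and each rectified unit is affine. Each multiplicative unit is either zero or given by (1) with known signs. One logarithm per node suffices. So $u_\pi$ is computed by a circuit of type $(L-1,2s)$ with gates $\sigma$, $\exp$, and $\ln$, on an open set containing $C_\pi$. Threshold and rectified units contribute no gates.

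Give each gate an unknown $z$ for its value. Let $\alpha$ be its argument, an affine form in the inputs and earlier unknowns. We associate with the gate one exponential $E$ and one equation:

| Gate | Exponential | Equation | $dz/d\alpha$ |
|---|---|---|---|
| $\sigma$ | $E=e^{-\alpha}$ | $z(1+E)=1$ | $z(1-z)$ |
| $\exp$ | $E=e^{\alpha}$ | $z=E$ | $z$ |
| $\ln$ | $E=e^{-z}$ | $\alpha E=1$ | $E$ |

The Jacobian of these equations with respect to the gate values is triangular with nonzero diagonal. Adding them to (9) therefore preserves nondegeneracy.

By the chain rule, the derivative of any $z$, $E$, or $\omega$ with respect to an input is a polynomial of degree $O(1)$ in these quantities. Hence $\nabla_Sg$ is a polynomial of degree $O(D)$ in them and the inputs.

We have obtained at most $2s+3$ equations of degree $O(D)$ with at most $2s$ exponentials. Since $D\le N\le s$, Khovanskiĭ's theorem and summation over $\pi$ give $\log K=O(s^2)$. By (3), condition (7) holds for $\varepsilon\le2^{-Ns^2}$. Lemma 11 completes the proof. □

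For part (a) we first replace the network by a piecewise polynomial one. Its cells are then counted layer by layer, as in Bartlett et al. (1998).

*Proof of Theorem 4(a).* Put $B=2^m$, $b=B^4$, and $\tau=2^{-b}$. Then $s\le B$. Write the product units in the form (1), and replace the following functions by piecewise polynomials with error at most $\tau$.

- The function $\sigma$ is approximated on $\mathbb R$, by Taylor polynomials on the unit intervals of $[-b,b]$ and by constants outside.
- The function $\exp$ is approximated on $(-\infty,B+1]$, by Taylor polynomials on the unit intervals of $[-b,B+1]$. The replacement is 0 elsewhere.
- The function $\ln|u|$ is approximated for $2^{-B-1}\le|u|\le2^{B+1}$, by Taylor polynomials on dyadic intervals. The replacement is 0 elsewhere, and 0 is counted as a breakpoint.

The Taylor series converge geometrically, so the degrees and numbers of breakpoints are bounded by some $H=O(b)$ with $H\ge B$. All other units, and the sign rule in (1), are retained. Let $\chi$ be the function computed by the new classifier.

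We claim that $\chi$ agrees with $\mathcal N$ at every input where $\mathcal N$ is $B$-bounded. Suppose the nodes evaluated so far have error at most $\rho$, where $\tau\le\rho\le2^{-5B}$.

- A weighted sum has error at most $B2^B\rho<2^{-B}$. Thus a threshold unit makes no error.
- The inputs of a product unit keep their signs. Their logarithms have error at most $2^{B+1}\rho+\tau$. So the argument of its exponential has error at most $2^{3B}\rho\le1$ and stays below $B+1$.
- A monomial has error at most $B(2^B+1)^B\rho$.

In every case the next node has error at most $2^{2B^2}\rho$. After $s\le B$ nodes the error is at most $2^{2B^3}\tau\le2^{-5B}$. The induction therefore reaches the output node, which proves the claim.

As tests for $\chi$ we take the inputs of the monomials and, for each piecewise polynomial gate, its argument minus each breakpoint. This includes the threshold and rectified units. There are $r=O(sH)$ tests. Absorb the linear nodes, and place each monomial two levels above its highest input. Order the tests in $L$ groups by the highest level, from 0 to $L-1$, on which they depend.

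Given the signs of the earlier groups, the tests of a group are polynomials of degree at most $H^L$. Writing the nonzero monomials in the form (1) shows that they are computed by circuits of type $(L-1,3s)$ on an open set containing the cell. So we have a test sequence.

On a plane, each group multiplies the number of sign vectors by $O((rH^L)^2)$. Hence the plane meets $(sH)^{O(1)}$ cells $C_\pi$. For each of them, (9) is a polynomial system of degree $O(DH^L)$ in three unknowns. Bézout's inequality gives

$$K\le(sHD)^{O(1)}=2^{O(m)}.$$

By (3), the right-hand side of (7) is $O(D^2\log N)\le N$. Lemma 11 applies to $\chi$, and the claim transfers its conclusion to $\mathcal N$. □

### 5.5 Consequences

A network that approximates $q$ can be used for classification, so the lower bound extends to approximation.

**Corollary 12.** *Let $f$ be computed by a real-valued network of depth at most $L-1$ and size at most $s-2$, where $s\le2^{N^c}$. Then*

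$$|f(x)-q(x)|>2^{-Ns^2-1}$$

*on all but a fraction $2^{-N^c}$ of $[0,1]^N$. If the network is $2^{N^c}$-bounded on the cube, the right-hand side may be replaced by $2^{-N-1}$.*

*Proof.* Add an input $y$ and a threshold unit with weighted sum $y-f(x)$. If $|f(x)-q(x)|\le\varepsilon/2$, this classifier resolves $x$ at distance $\varepsilon$, and the weighted sum has absolute value at least $\varepsilon/2$ at both points. Apply Theorem 4 with $\varepsilon=2^{-Ns^2}$ and $\varepsilon=2^{-N}$, respectively. □

We can now say exactly how much depth multiplication saves. Call one class of networks *exponentially more economical* than another if the following holds for some sequence of distributions on labeled real vectors. Classifiers of polynomial size from the first class make no error, whereas classifiers from the second class, with arbitrary real parameters, need size $2^{N^{\Omega(1)}}$ to reach error probability $0.49$.

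**Corollary 13.** *Let $k\ge1$.*

*(i) Product unit networks with $k$ layers are exponentially more economical than sigmoidal networks with $2k-1$ layers.*

*(ii) Sigmoidal networks with $2k+1$ layers are exponentially more economical than product unit networks with $k$ layers.*

*(iii) For either kind of network, $k+1$ layers are exponentially more economical than $k$ layers.*

*Proof.* Combine Corollary 3 with Theorem 4(b), taking $s=2^{N^c}$ and $\varepsilon=2^{-Ns^2}$. Use $L=2k$ for (i) and $L=2k+1$ for (ii). For (iii), use $L=k+1$ in the sigmoidal case and $L=2k+1$ in the product case. □

The method also applies to a standard task of numerical computation.

**Corollary 14.** *For every fixed depth there is a $c'>0$ such that the following holds for large $k$. Suppose a real-valued network of this depth approximates the entry $(1,k)$ of $X^k$ within $2^{-k}$ for all $X\in[0,1]^{k\times k}$, and is $2^{k^{c'}}$-bounded on these inputs. Then its size exceeds $2^{k^{c'}}$.*

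*Proof.* Choose $L\ge2$ larger than the depth. Writing out the powers in (2) gives a formula for $Q_L$ with $N^{O(1)}$ additions and multiplications. As in Valiant (1979), represent sums by parallel composition and products by series composition, subdividing parallel edges. This gives an acyclic graph with at most $N^C$ vertices, for some constant $C\ge2$. Its edges are labeled by variables or by 1, and its paths from source to sink have total weight $Q_L$.

Take $N=\lfloor k^{1/C}\rfloor$ and add isolated vertices until there are $k$. Number the source 1 and the sink $k$, and put a loop labeled 1 at the sink. The matrix $X$ of labels satisfies $(X^k)_{1,k}=Q_L$. Substituting it into the network and rescaling the output approximates $q$ within $2^{-k}\le2^{-N-1}$. Corollary 12 gives the assertion for any $c'<c/C$. □

## 6 Summary and Conclusions

We have compared summation and multiplication by the depth that each requires. Table 1 lists the bounds for the polynomial $q$.

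| Units | Depth | Weights and signals | Distance $\varepsilon$ | Size | Reference |
|---|---|---|---|---|---|
| sigmoidal | $L$ layers | $(N+\log\frac1\varepsilon)^{O(1)}$-bounded | any | $N^{O(1)}$ | Corollary 3 |
| product | $\lceil L/2\rceil$ layers | $(N+\log\frac1\varepsilon)^{O(1)}$-bounded | any | $N^{O(1)}$ | Corollary 3 |
| mixed | depth $L-1$ | $2^{N^c}$-bounded | $2^{-N}$ | $>2^{N^c}$ | Theorem 4(a) |
| mixed | depth $L-1$ | arbitrary | $2^{-Ns^2}$, where $s\le2^{N^c}$ | $>s$ | Theorem 4(b) |

Table 1: Network size for classifying points at distance $\varepsilon$ from the graph of $q$. The upper bounds give error 0. The lower bounds hold for any error probability below $1/2-2^{-N^c}$.

For signals of moderate size, summing units can do the work of multiplicative ones with polynomial overhead when they are given twice as many layers. With one layer less, the overhead can be exponential. Since the lower bounds concern all settings of the weights, they also apply to every learning algorithm whose hypotheses are networks of the given size and depth.

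Three questions remain. The first is whether Theorem 4(a) holds without any restriction on weights and signals. By Lemma 11 this would follow, with a smaller $c$, from a solution bound of the form $2^{(\log(sD))^{O(1)}}$ at fixed depth. That problem is closely related to Schmitt's question about the VC dimension of such networks.

Second, our exponent $c$ decreases exponentially with $L$. We do not know whether it can be made inversely polynomial.

Finally, the separating problems require high precision. Whether a product layer keeps its advantage at every depth when the classes are a constant distance apart is open.

## References

Bartlett, P. L., Maiorov, V., and Meir, R. (1998). Almost linear VC dimension bounds for piecewise polynomial networks. *Neural Computation*, 10:2159–2173.

Bhargav, C. S., Dutta, S., and Saxena, N. (2022). Improved lower bound, and proof barrier, for constant depth algebraic circuits. In *Proceedings of MFCS 2022*.

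Bhattacharjee, S., Kumar, M., Rai, S. S., Ramanathan, V., Saptharishi, R., and Saraf, S. (2025). Closure under factoring from a result of Furstenberg. Preprint.

Carbery, A., Christ, M., and Wright, J. (1999). Multidimensional van der Corput and sublevel set estimates. *Journal of the American Mathematical Society*, 12:981–1015.

Durbin, R. and Rumelhart, D. (1989). Product units: A computationally powerful and biologically plausible extension to backpropagation networks. *Neural Computation*, 1:133–142.

Eldan, R. and Shamir, O. (2016). The power of depth for feedforward neural networks. In *Proceedings of COLT 2016*.

Gupta, A., Kamath, P., Kayal, N., and Saptharishi, R. (2016). Arithmetic circuits: A chasm at depth 3. *SIAM Journal on Computing*, 45:1064–1079.

Karpinski, M. and Macintyre, A. (1997). Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *Journal of Computer and System Sciences*, 54:169–176.

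Khovanskiĭ, A. G. (1991). *Fewnomials*. American Mathematical Society, Providence, RI.

Koiran, P. (1996). VC dimension in circuit complexity. In *Proceedings of CCC 1996*, pages 81–85.

Li, J., Reichman, D., Williams, R., and Wu, T. (2026). New gate, weight and wire complexity bounds for sigmoid neural networks. arXiv:2611.21910.

Limaye, N., Srinivasan, S., and Tavenas, S. (2021). Superpolynomial lower bounds against low-depth algebraic circuits. In *Proceedings of FOCS 2021*.

OpenAI (2026). Homogeneous depth-five lower bounds for iterated matrix multiplication. Preprint, github.com/openai/math.

Pollack, R. and Roy, M.-F. (1993). On the number of cells defined by a set of polynomials. *Comptes Rendus de l'Académie des Sciences, Série I*, 316:573–577.

Ren, Y., Wang, Z., and Lee, J. D. (2026). Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200.

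Rogozin, B. A. (1961). An estimate for concentration functions. *Theory of Probability and Its Applications*, 6:94–97.

Rolnick, D. and Tegmark, M. (2018). The power of deeper networks for expressing natural functions. In *Proceedings of ICLR 2018*.

Safran, I. (2026). Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.

Saxena, N. (2008). Diagonal circuit identity testing and lower bounds. In *Proceedings of ICALP 2008*.

Schmitt, M. (2000). On the complexity of computing and learning with multiplicative neural networks. *Electronic Colloquium on Computational Complexity*, Report No. 86.

Stanley, R. P. (1980). Weyl groups, the hard Lefschetz theorem, and the Sperner property. *SIAM Journal on Algebraic and Discrete Methods*, 1:168–184.

Telgarsky, M. (2016). Benefits of depth in neural networks. In *Proceedings of COLT 2016*.

Valiant, L. G. (1979). Completeness classes in algebra. In *Proceedings of STOC 1979*, pages 249–261.

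Vardi, G., Reichman, D., Pitassi, T., and Shamir, O. (2021). Size and depth separation in approximating benign functions with neural networks. In *Proceedings of COLT 2021*.

Watanabe, J. (1987). The Dilworth number of Artinian rings and finite posets with rank function. *Advanced Studies in Pure Mathematics*, 11:303–312.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114.
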